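# A one-sided law of the iterated logarithm for the Brier game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk proved that in the Brier game an expert who is not infinitely outperformed by a suitable learner obeys the law of the iterated logarithm with the constant $1/\sqrt2$, and that this constant is optimal. We ask how large her cumulative error can be when it is bounded on one side. In conventional probability theory it would then be bounded on both sides. We show that in the Brier game it can remain positive forever and still reach the order $\sqrt{T\ln\ln T}$, and that the optimal constant is exactly $1/2$. More precisely, the monotone upper functions are determined by the Kolmogorov–Erdős test with the term $\psi e^{-\psi^2/2}$ replaced by its square. We extend this test to a class of monotone lower barriers, find its counterpart for the log-loss game, and restate the result about the constant $1/2$ for Brier random binary sequences.

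*Keywords:* Law of the iterated logarithm; Integral tests; Prediction with expert advice; Predictive complexity

## 1. Introduction

Vovk [15] showed that several limit theorems of probability theory hold for a forecaster who need not know any true probabilities, provided she cannot be greatly outperformed under the square loss. Among the later developments are theorems of agreement for general games (Dawid and Vovk [2]) and comparisons of the notions of randomness arising from different loss functions (Vovk [16], Frongillo and Nobel [5]). The limit theorems of [15] have the same form as their classical prototypes. This paper describes a limit theorem for the square loss whose classical counterpart is degenerate.

Suppose that on each day $t$ an expert announces her confidence $\gamma_t\in[0,1]$ that it will rain. The outcome $\omega_t\in\{0,1\}$ is then observed, and she loses $(\omega_t-\gamma_t)^2$. Her cumulative error is

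$$S_T=\sum_{t=1}^T(\omega_t-\gamma_t).$$

By Theorem 5 of [15], a learner who sees her predictions can ensure that either his advantage over her tends to infinity or

$$\limsup_{T\to\infty}\frac{|S_T|}{\sqrt{T\ln\ln T}}\le\frac1{\sqrt2}.\tag{1}$$

Theorem 6 of [15] shows that the constant is optimal. The example is a fair coin, for which $S_T$ makes equally large swings in both directions.

Now suppose that the expert's errors are systematic: at every moment there has been more rain in total than she has predicted, so that $S_T>0$. How far can (1) be improved?

If the $\gamma_t$ were true conditional probabilities, $S_T$ would be a martingale with bounded increments, and so would be almost surely bounded on this event ([15], Lemma 29; see Horikoshi and Takemura [9] for related betting strategies). The square loss is known to be more tolerant ([15], Section 7; [16]). If it rains every day and $\gamma_t=1-d_t$ with $\sum d_t^2<\infty$, the expert's total loss is finite, although $S_T$ may tend to infinity. In such examples $S_T=o(\sqrt T)$, and one might expect this to be the general rule.

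It is not. We construct an expert and outcomes for which the learner's advantage never exceeds a prescribed $\varepsilon>0$, the error $S_T$ is always positive, and

$$\limsup_{T\to\infty}\frac{S_T}{\sqrt{T\ln\ln T}}=\frac12.$$

We also show that the learner can infinitely outperform every expert whose cumulative error is bounded below and has a larger upper limit. Thus one-sidedness improves (1) by a factor of exactly $\sqrt2$.

Both facts follow from an integral test. For a fair coin predicted with $\gamma_t=\frac12$ and an increasing $\psi$, the Kolmogorov–Erdős test [3] says that $S_T<\frac12\psi(T)\sqrt T$ eventually, almost surely, if and only if $\psi e^{-\psi^2/2}$ is integrable with respect to $dt/t$. (A game-theoretic version is due to Sasai et al. [12].) For one-sided errors in the Brier game, the criterion is that the same function be *square* integrable. The closest classical work known to us is that of Csáki and Grill [1], who study the running minimum of a Wiener process at the times when its maximum is of the iterated-logarithm size. In our problem the lower constraint holds at all times, and the square comes from the loss function.

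The results are stated in Sections 3–5 and proved in Section 6. The facts about martingales that we use can be found in Williams [17].

## 2. Main definitions

We use the one-expert protocol of [15]. At each trial $t=1,2,\ldots$ three players move in turn, each seeing all earlier moves:

- Expert announces $\gamma_t\in[0,1]$;
- Learner announces $\gamma_t^{\mathrm L}\in[0,1]$;
- Nature announces $\omega_t\in\Omega$.

In the *Brier game*, $\Omega=[0,1]$ and the loss function is $\lambda(\omega,\gamma)=(\omega-\gamma)^2$. In the *log-loss game*, $\Omega=\{0,1\}$, $\lambda(1,\gamma)=-\ln\gamma$ and $\lambda(0,\gamma)=-\ln(1-\gamma)$. To avoid the expression $\infty-\infty$, we do not allow Nature to choose an outcome for which Expert's loss is infinite. Learner's *gain* is

$$G_T=\sum_{t=1}^T\bigl(\lambda(\omega_t,\gamma_t)-\lambda(\omega_t,\gamma_t^{\mathrm L})\bigr).$$

**Definition 1** ([15]). Expert is *adequate* for a play if $\liminf_{T\to\infty}G_T<\infty$.

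A player, or a coalition of players, *can guarantee* a property if it has a strategy under which every play has that property. We write

$$x_t=\omega_t-\gamma_t,\qquad S_T=\sum_{t=1}^Tx_t,\qquad S_T^-=\max(-S_T,0),\qquad \Lambda=\limsup_{T\to\infty}\frac{S_T}{\sqrt{T\ln\ln T}}.$$

## 3. One-sided law of the iterated logarithm

We begin with the improvement of (1).

**Theorem 2.** *In the Brier game Learner can guarantee that*

$$\Bigl(\text{Expert is adequate and }\inf_TS_T>-\infty\Bigr)\ \Rightarrow\ \Lambda\le\frac12.$$

By symmetry, Learner can also guarantee that if an adequate Expert makes the left-hand side of (1) greater than $\frac12$, then her cumulative error is unbounded in both directions. The next theorem shows that $\frac12$ cannot be lowered, even under much stronger premises.

**Theorem 3.** *Let $\varepsilon>0$. In the Brier game Expert and Nature, using only the outcomes $0$ and $1$, can guarantee that*

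$$G_T\le\varepsilon\ \text{ and }\ S_T>0\ \text{ for all }T,\qquad S_T\to\infty,\qquad\Lambda=\frac12.$$

**Remark 4.** Our binary example uses some predictions close to $1$. If the outcome $\frac12$ is also allowed, Expert's predictions can instead be fixed in advance and tend to $\frac12$; see Section 6.4.

To connect the constants $1/2$ and $1/\sqrt2$, we allow negative errors satisfying

$$S_T^-=O\bigl(\sqrt T/(\ln T)^\alpha\bigr).\tag{2}$$

**Theorem 5.** *Let $\alpha>0$, and put*

$$c(\alpha)=\begin{cases}\sqrt{\max(1-\alpha,\,1/2)/2}&\text{in the Brier game},\\[2pt] \sqrt{\max(1-\alpha,\,0)/2}&\text{in the log-loss game}.\end{cases}$$

*In either game Learner can guarantee that $\Lambda\le c(\alpha)$ whenever Expert is adequate and (2) holds. Expert and Nature can guarantee that Expert is adequate, (2) holds, and $\Lambda=c(\alpha)$.*

The two games therefore have the same constant for $\alpha\le\frac12$. Beyond that point the log-loss constant falls to $0$, while the Brier constant stays at $\frac12$.

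## 4. Integral test

**Definition 6.** A pair of functions $\psi:[1,\infty)\to[1,\infty)$ and $b:[1,\infty)\to[0,1]$ is *admissible* if $\psi$ is non-decreasing and unbounded, $b$ is non-increasing, and $b(t)\sqrt t$ is non-decreasing.

For an admissible pair, the function

$$g(t)=\psi(t)e^{-\psi^2(t)/2}$$

is non-increasing, is less than $1$, and tends to $0$. The test for the Brier game involves the integral

$$\int_1^\infty g(t)\bigl(g(t)+b(t)\bigr)\frac{dt}t.\tag{3}$$

**Theorem 7.** *Let $(\psi,b)$ be admissible and let (3) converge. In the Brier game Learner can guarantee that if Expert is adequate and*

$$S_T^-=O\bigl(1+b(T)\sqrt T\bigr),\tag{4}$$

*then $S_T<\frac12\psi(T)\sqrt T$ from some $T$ on.*

**Theorem 8.** *Let $(\psi,b)$ be admissible, let (3) diverge, and let $\varepsilon>0$. In the Brier game Expert and Nature, using only the outcomes $0$ and $1$, can guarantee that $G_T\le\varepsilon$ and $S_T\ge-b(T)\sqrt T$ for all $T$, and that*

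$$S_T\ge\tfrac12\psi(T)\sqrt T\quad\text{for infinitely many }T.\tag{5}$$

*If $b=0$, they can guarantee in addition that $S_T>0$ for all $T$ and $S_T\to\infty$.*

For example, take $b=0$ and $\psi^2(t)=\ln\ln t+a\ln\ln\ln t$ for large $t$. Then (3) converges exactly when $a>2$. In the classical test the corresponding family is $2\ln\ln t+a\ln\ln\ln t$, with convergence exactly when $a>3$.

In the log-loss game the term $g^2$ is absent.

**Theorem 9.** *Theorems 7 and 8 hold for the log-loss game when (3) is replaced by $\int_1^\infty g(t)b(t)\,dt/t$.*

Here is an informal explanation of the square. Suppose that at times of order $t$ the mean distance between the cumulative error and its lower barrier is $a(t)\sqrt t$. Then this time scale can produce an excursion to the upper boundary with probability of order $a(t)g(t)$. The motion of the barrier supplies $a=b$ in both games. In the Brier game Expert can also shift her predictions, and so obtain, at finite cost, a decreasing $a$ of her choice in $L^2(dt/t)$. All the resulting integrals $\int ag\,dt/t$ converge exactly when $g\in L^2(dt/t)$.

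## 5. Kolmogorov-complexity interpretation

We recall the definitions from Section 7 of [15]. A *loss superprocess* for the Brier game is a non-negative function $L$ of finite outcome sequences such that

$$\forall\sigma\ \exists\gamma\ \forall\omega:\quad L(\sigma\omega)\ge L(\sigma)+(\omega-\gamma)^2.\tag{6}$$

Among the upper semicomputable loss superprocesses there is one, $\mathscr K$, that is smallest up to an additive constant. A sequence $\omega_1\omega_2\ldots$ is *Brier random* with respect to a computable prediction strategy, with predictions $\gamma_t$, if

$$\sup_T\Bigl(\sum_{t=1}^T(\omega_t-\gamma_t)^2-\mathscr K(\omega_1\ldots\omega_T)\Bigr)<\infty.$$

**Theorem 10.** *If a binary sequence is Brier random with respect to a computable prediction strategy and $\inf_TS_T>-\infty$, then $\Lambda\le\frac12$.*

**Theorem 11.** *There are a computable prediction strategy and a binary sequence, Brier random with respect to it, such that $S_T>0$ for all $T$, $S_T\to\infty$, and $\Lambda=\frac12$.*

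## 6. Proofs

We treat the two games together. Put $g_k=g(2^k)$ and $b_k=b(2^k)$ for $k\ge0$. By monotonicity, (3) converges if and only if $\sum g_k(g_k+b_k)$ does, and the integral of Theorem 9 converges if and only if $\sum g_kb_k$ does.

### 6.1. Aggregating Algorithm

An *event* is a property of Expert's and Nature's moves. An event $E$ is *full* if Learner can guarantee that $E$ holds or $G_T\to\infty$. The following two lemmas hold in both games.

**Lemma 12** ([15], Lemmas 25 and 26; see also Section 8.5 there). *If Learner can guarantee that $E$ holds or $\sup_TG_T=\infty$, then $E$ is full. A countable intersection of full events is full.*

Put $\eta=2$ in the Brier game and $\eta=1$ in the log-loss game.

**Lemma 13.** *For every $\gamma\in[0,1]$ and every probability measure $\nu$ on $\mathbb R$ there is $\gamma^{\mathrm L}\in[0,1]$ such that, for all allowed outcomes $\omega$,*

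$$e^{\eta(\lambda(\omega,\gamma)-\lambda(\omega,\gamma^{\mathrm L}))}\ge\int e^{4u(\omega-\gamma)-2u^2}\,\nu(du).$$

**Proof.** In the Brier game the inequality reads

$$e^{-2(\omega-\gamma^{\mathrm L})^2}\ge\int e^{-2(\omega-\gamma-u)^2}\nu(du).$$

Truncating $\gamma+u$ to $[0,1]$ can only increase the right-hand side. After truncation this is the mixability of the Brier game with learning rate $2$, on which the Aggregating Algorithm rests [14, 7].

In the log-loss game, denote the right-hand side by $f(\omega)$. Hoeffding's lemma [8] gives $\gamma f(1)+(1-\gamma)f(0)\le1$, so we can take $\gamma^{\mathrm L}=\gamma f(1)$. □

### 6.2. Proof of Theorem 7 and its log-loss version

As in [15], Learner mixes constant shifts of Expert's predictions. The use of continuous mixtures to obtain sharp boundaries goes back to Robbins and Siegmund [11]. Our difficulty is that the required weights need not be summable. We therefore start each group of shifts at a stopping time. A second strategy ensures that the groups actually started have finite total weight.

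For $k\ge2$ let

$$r_k(t)=2^k+2^{-k}t,$$

and let $\tau_k\le\infty$ be the first $t$ with $S_t\ge r_k(t)$. We will use only that $\tau_k$ is a stopping time satisfying

$$S_t<r_k(t)\ \text{ for }t<\tau_k,\qquad S_{\tau_k}\ge\tfrac12r_k(\tau_k)\ \text{ if }\tau_k<\infty.\tag{7}$$

In particular $\tau_k\ge2^{k-1}$, so only finitely many of these times occur before any given trial.

The convergence assumption allows us to choose $p_k\in(0,1]$ such that

$$p_k/g_k\to\infty,\qquad\sum_kp_kb_k<\infty,\qquad\text{and, in the Brier game,}\quad\sum_kp_k^2<\infty.\tag{8}$$

Indeed, take $p_k=\min(1,w_kg_k)$, where $w_k\ge1$ tends to infinity so slowly that the relevant series still converges when its terms are multiplied by $w_k^2$. Put

$$\Pi=\sum_{k:\,\tau_k<\infty}p_k.$$

**Lemma 14.** *The event "(4) implies $\Pi<\infty$" is full.*

**Proof.** Define

$$\delta_t=\sum_{k:\,\tau_k\ge t}\frac{p_k}{r_k(t)},\qquad X_T=\sum_{t=1}^T\delta_tx_t.$$

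The number $\delta_t$ lies in $[0,\frac12]$ and is known before trial $t$. We first show that (4) and $\Pi=\infty$ together imply $X_T\to\infty$.

Under (4) there is a constant $K$ such that $S_t\ge-B(t)$ for all $t$, where $B(t)=K(1+b(t)\sqrt t)$ is non-decreasing. Put $\Delta_k(t)=1/r_k(t)-1/r_k(t+1)$ and $n=\min(T,\tau_k)$. Summation by parts gives

$$\sum_{t=1}^n\frac{x_t}{r_k(t)}=\frac{S_n}{r_k(n)}+\sum_{t<n}S_t\Delta_k(t)\ge\frac12\mathbf 1_{\{\tau_k\le T\}}-\sum_{t=1}^\infty B(t)\Delta_k(t).\tag{9}$$

Here we used (7) and the inequality $B(n)/r_k(n)\le\sum_{t\ge n}B(t)\Delta_k(t)$.

Considering $t\le2^k$ and $t>2^k$ separately, we see that $B(t)\le K(1+2^{k/2}+b_k\sqrt t)$. Also,

$$\sum_t\Delta_k(t)\le2^{-k},\qquad\sum_t\sqrt t\,\Delta_k(t)\le\int_0^\infty\frac{2^k\sqrt t}{(4^k+t)^2}\,dt=\frac\pi2.$$

Hence the last sum in (9) is at most $2K(2^{-k/2}+b_k)$. Multiplying (9) by $p_k$ and summing over $k$, we obtain

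$$X_T\ge\frac12\sum_{k:\,\tau_k\le T}p_k-2K\sum_kp_k(2^{-k/2}+b_k).$$

The last series converges by (8), which proves the claim.

In the Brier game Learner predicts $\min(\gamma_t+\delta_t,1)$, so that $G_T\ge2X_T-\sum_t\delta_t^2$. It remains to bound the sum of squares. We have

$$\sum_{t=1}^\infty\frac1{r_j(t)r_k(t)}\le\int_0^\infty\frac{2^{j+k}\,dt}{(4^j+t)(4^k+t)}=\beta_{|j-k|},$$

where $\beta_0=1$ and $\beta_m=m\ln4/(2^m-2^{-m})$ for $m\ge1$. Since $2p_jp_k\le p_j^2+p_k^2$,

$$\sum_t\delta_t^2\le\sum_{j,k}p_jp_k\beta_{|j-k|}\le2\sum_m\beta_m\sum_kp_k^2<\infty.$$

In the log-loss game fix a positive integer $N$. The prediction $\gamma_t(1+u(1-\gamma_t))$, with $u\in[0,1]$, multiplies $e^{G_{t-1}}$ by $1+ux_t$. Learner takes $u=\delta_t/(N+X_{t-1})$ as long as $N+X_{t-1}\ge1$, and copies Expert afterwards. If $\inf_TX_T\ge1-N$, then $e^{G_T}=1+X_T/N$ for all $T$. Applying Lemma 12 over all $N$ shows that the complement of the event $X_T\to\infty$ is full. □

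Let $J_k=[2^{1-k},2^{2-k}]$, and define

$$h_u(t)=4uS_t-2u^2t,\qquad Y_k(T)=\frac1{|J_k|}\int_{J_k}e^{h_u(T)-h_u(\tau_k)}\,du\quad(T\ge\tau_k).$$

The next lemma is a variant of Lemma 28 of [15] for strategies that sleep until a stopping time (cf. the specialists of Freund et al. [4]).

**Lemma 15.** *The event "$\Pi<\infty$ implies that $p_kY_k(T)$ is bounded over all pairs $k,T$ with $\tau_k\le T$" is full.*

**Proof.** Fix a positive integer $N$. Call $k$ *admitted* if $\tau_k<\infty$ and $\sum_{j:\,\tau_j\le\tau_k}p_j\le N$. This is decided at the end of trial $\tau_k$. With both sums taken over the admitted $k$ such that $\tau_k\le T$, put

$$V_T=\Bigl(N-\sum p_k\Bigr)+\sum p_kY_k(T).$$

The expression in parentheses is non-negative, $V_0=N$, and $V_T>0$. Since $Y_k(\tau_k)=1$, admitting an index does not change $V_T$. Consequently

$$V_T/V_{T-1}=\int e^{4ux_T-2u^2}\nu_T(du)$$

for a probability measure $\nu_T$ known before trial $T$; the unspent weight is placed at $u=0$. By Lemma 13, Learner can maintain $e^{\eta G_T}\ge V_T/N$.

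If $\Pi\le N$, every $k$ with $\tau_k<\infty$ is admitted, and so $p_kY_k(T)\le Ne^{\eta G_T}$. Now apply Lemma 12 over all $N$. □

We can now prove the theorem. We may assume $\psi(t)\le1+\ln t$, because replacing $\psi$ by $\min(\psi,1+\ln t)$ at the outset preserves admissibility and convergence and strengthens the conclusion. By Lemmas 12, 14 and 15, it suffices to show that (5) makes $p_kY_k(T)$ unbounded.

For $t\le\tau_k$, (7) gives $S_t\le r_k(t)+1$. Hence, for $u\in J_k$,

$$h_u(t)\le4u(2^k+1)+2ut(2^{1-k}-u)\le20\qquad(t\le\tau_k).\tag{10}$$

Let $T$ be large and suppose $S_T\ge\frac12y\sqrt T$, where $y=\psi(T)\ge8$. Put $v=y/(2\sqrt T)$ and choose $k$ with $v\in J_k$. Note that $k\to\infty$ as $T\to\infty$. For $u\ge0$,

$$h_u(T)\ge y^2/2-2T(u-v)^2.$$

In particular $h_v(T)\ge32$, so $\tau_k<T$ by (10).

Since $2/\sqrt T\le v/2\le|J_k|\le v$, the interval $J_k$ contains an interval of length $1/\sqrt T$ with endpoint $v$. Integrating over it and using (10) at $t=\tau_k$, we get

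$$Y_k(T)\ge\frac{e^{y^2/2-22}}{v\sqrt T}=\frac{2e^{-22}}{g(T)}.$$

Finally, $2^k\le4/v\le T$, so $g(T)\le g_k$. Thus $p_kY_k(T)\ge2e^{-22}p_k/g_k$, which tends to infinity by (8). □

### 6.3. A single excursion

Let $\xi_1,\xi_2,\ldots$ be independent fair signs and let $W_n=\xi_1+\cdots+\xi_n$.

**Lemma 16.** *There is an absolute constant $c_0>0$ with the following property. If $32\le y\le\ln s$, then with probability at least $c_0\,ye^{-y^2/2}/\sqrt s$ there is an $n\le s^2-s$ such that*

$$W_0,\ldots,W_n\ge0\qquad\text{and}\qquad W_n\ge\sqrt s+y\sqrt{n+s}.\tag{11}$$

**Proof.** Put $m=\lceil sy^2\rceil$, $m'=2^{16}m$ and $z=y+2/y$. Since $s\ge e^{32}$ and $y\le\ln s$, we have $m'\le s^2-s$. For $n\ge m$,

$$\sqrt s+y\sqrt{n+s}\le\frac{\sqrt n}y+y\sqrt n+\frac{ys}{2\sqrt n}\le z\sqrt n.$$

Let $\zeta$ be the hitting time of $-1$, and let $\rho$ be the first $n\ge m$ with $W_n\ge z\sqrt n$. It suffices to bound from below the probability of

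$$F=\{m<\rho\le m',\ \rho<\zeta\}.$$

For $\theta$ in the interval $\Theta=[1/(32\sqrt s),\,1/(16\sqrt s)]$, let $P_\theta$ make the signs independent with mean $\mu=\tanh\theta\in[\theta/2,\theta]$. Its density on the first $n$ signs, relative to the fair measure $P$, is $e^{\theta W_n}/\cosh^n\theta$. The gambler's ruin formula gives

$$P_\theta(\zeta=\infty)=1-e^{-2\theta}\in[\theta,2\theta].$$

We have $\mu\sqrt{m'}\ge4y\ge z+2$, so Chebyshev's inequality yields $P_\theta(W_{m'}\ge z\sqrt{m'})\ge\frac34$. Increasing events are non-negatively correlated under a product measure (Harris [6]). Therefore

$$P_\theta\bigl(\zeta>m',\ W_{m'}\ge z\sqrt{m'}\bigr)\ge3\theta/4.\tag{12}$$

Next, $E_\theta[\zeta\mathbf 1_{\{\zeta<\infty\}}]=e^{-2\theta}E_{-\theta}\zeta=e^{-2\theta}/\mu$. By optional stopping,

$$E_\theta\bigl(1+W_{\min(m,\zeta)}\bigr)=1+\mu E_\theta\min(m,\zeta)\le2+2\theta^2m.$$

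The variable $1+W_{\min(m,\zeta)}$ is non-negative, so Markov's inequality and $sy^2\le m\le2sy^2$ give

$$P_\theta\bigl(\zeta>m,\ W_m\ge z\sqrt m\bigr)\le\frac2{y^2\sqrt s}+2\theta^2\sqrt{2s}\le\frac\theta{16}+\frac{3\theta}{16}.\tag{13}$$

Subtracting (13) from (12), we find $P_\theta(F)\ge\theta/2\ge1/(64\sqrt s)$.

Now average over $\theta\in\Theta$. Since $\ln\cosh\theta\ge\theta^2/2-\theta^4/12$ and $m'\theta^4\le1$, the averaged density satisfies, for $1\le n\le m'$,

$$L_n=32\sqrt s\int_\Theta\frac{e^{\theta W_n}}{\cosh^n\theta}\,d\theta\le32e\sqrt{\frac{2\pi s}n}\;e^{W_n^2/(2n)}.$$

On $F$ we have $\rho\ge sy^2$ and $0\le W_\rho\le z\sqrt\rho+1\le(y+3/y)\sqrt\rho$. Hence $L_\rho\le32e^5\sqrt{2\pi}\,e^{y^2/2}/y$ on $F$. Since $E[L_\rho\mathbf 1_F]$ is the average of $P_\theta(F)$, it is at least $1/(64\sqrt s)$, and the lemma follows. □

### 6.4. Strategies for Learner's adversaries

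We now prove Theorem 8 and its log-loss version, which will complete the proof of Theorem 9.

Choose a non-increasing sequence $a_0,a_1,\ldots\ge0$ such that

$$\sum_ka_k^2\le\tfrac14\min(\varepsilon,1),\qquad\sum_k(a_k+b_k)g_k=\infty.\tag{14}$$

If $\sum b_kg_k=\infty$, which is our assumption in the log-loss game, take $a_k=0$. Otherwise we are in the Brier game and $\sum g_k^2=\infty$. In that case put $Q_k=g_0^2+\cdots+g_k^2$ and let $a_k$ be a small constant multiple of $g_k/Q_k$. Then (14) holds because $\sum g_k^2/Q_k$ diverges and $\sum g_k^2/Q_k^2$ converges (the Abel–Dini theorem).

For positive integers $t$ define

$$d_t=a_k2^{-k}\quad(4^{k-1}<t\le4^k),\qquad A(t)=\sum_{i=1}^td_i,\qquad D(t)=b(t)\sqrt t+\tfrac12A(t).$$

Then $\sum d_t^2\le\sum a_k^2$, so $d_t\le\frac12$ and $A(t)\le\frac12\sqrt t$. The function $D$ is non-decreasing, and $D(t)\le2\sqrt t$.

Since $A(4^k)\ge\frac34a_k2^k$, monotonicity gives $2^{-k}D(4^k)\ge\frac14(a_{5k}+b_{5k})$. A divergent series with non-increasing terms still diverges along the multiples of $5$, so

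$$\sum_k2^{-k}D(4^k)\,g_{5k}=\infty.\tag{15}$$

In particular $D(t)\to\infty$.

Each sequence of signs $\xi=(\xi_1,\xi_2,\ldots)$ determines moves of Expert and Nature as follows. Start with $M_0=0$.

- If $M_{t-1}-\frac12\ge-D(t)$, trial $t$ is *active*. Expert predicts $\frac12-d_t$. Nature takes the next unused sign $\xi_n$ and outputs $(1+\xi_n)/2$. We put $M_t=M_{t-1}+\xi_n/2$.
- Otherwise trial $t$ is *idle*. Expert predicts $1-d_t$, Nature outputs $1$, and $M_t=M_{t-1}$.

(For Remark 4, use the prediction $\frac12-d_t$ and the outcome $\frac12$ at idle trials. Nothing below changes.)

There are infinitely many active trials, because $D(t)\to\infty$. By induction $M_t\ge-D(t)$, and hence

$$S_t=M_t+A(t)\ge-b(t)\sqrt t+\tfrac12A(t).$$

If $b=0$, then $a_0>0$ and $A=2D\to\infty$. Thus the required lower barrier, and the additional assertions for $b=0$, hold for every $\xi$.

**Lemma 17.** *If the signs are independent and fair, (5) holds almost surely.*

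**Proof.** For $\ell\ge1$ let $\sigma_\ell$ be the time at which $W$ first hits $-\ell$; it is almost surely finite. Let $t_\ell$ be the first $t$ with $2D(t)\ge\ell+1$. Then $\ell\le4\sqrt{t_\ell}$.

As long as the walk has not hit $-\ell-1$, no trial $t\ge t_\ell$ is idle. Therefore

$$\text{if }n\le\sigma_{\ell+1},\text{ the sign }\xi_n\text{ is used at a trial }T\le n+t_\ell.\tag{16}$$

Fix an integer $C\ge16$ and put $s_\ell=(C+1)t_\ell\ge\ell^2$. Let $H_\ell=\{\sigma_\ell\le Ct_\ell\}$. By the reflection principle, $P(\sigma_\ell>n)=P(-\ell<W_n\le\ell)\le\ell/\sqrt n$, so

$$P(H_\ell)\ge1-4/\sqrt C.\tag{17}$$

Let $E_\ell$ be the event that the walk $(W_{\sigma_\ell+n}+\ell)_{n\ge0}$ satisfies (11) for some $n\le s_\ell^2-s_\ell$, with $s=s_\ell$ and $y=\psi(s_\ell^2)$. This event is independent of the signs up to $\sigma_\ell$ and is determined by the signs up to $\sigma_{\ell+1}$.

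On $H_\ell\cap E_\ell$, (16) shows that the sign numbered $\sigma_\ell+n$ is used at a trial $T$ with $\ell\le T\le n+s_\ell\le s_\ell^2$. At that trial,

$$2S_T\ge2M_T\ge-\ell+\sqrt{s_\ell}+\psi(s_\ell^2)\sqrt{n+s_\ell}\ge\psi(T)\sqrt T.$$

So (5) holds whenever infinitely many of the events $H_\ell\cap E_\ell$ occur.

Put $q_\ell=P(E_\ell)$. For all large $\ell$,

$$q_\ell\ge c_0\Bigl(\frac{g(s_\ell^2)}{\sqrt{s_\ell}}-\frac1{\ell^2}\Bigr).$$

If $\psi(s_\ell^2)\le\ln s_\ell$, this follows from Lemma 16. Otherwise $g(s_\ell^2)\le1/s_\ell\le\ell^{-2}$, and the right-hand side is not positive.

We have $t^{-1/2}\ge\frac12\sum_{k:\,4^k\ge t}2^{-k}$, and at least $2D(4^k)-2$ indices $\ell$ satisfy $t_\ell\le4^k$. Hence

$$\sum_\ell\frac{g(s_\ell^2)}{\sqrt{t_\ell}}\ge\sum_k2^{-k}\bigl(D(4^k)-1\bigr)\,g\bigl((C+1)^216^k\bigr).$$

The right-hand side is infinite by (15), since $(C+1)^216^k\le2^{5k}$ for large $k$. Thus $\sum q_\ell=\infty$.

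By Lévy's extension of the Borel–Cantelli lemma ([17], Section 12.15), infinitely many of the events $H_\ell\cap E_\ell$ occur almost surely on the event $\sum q_\ell\mathbf 1_{H_\ell}=\infty$. On the complementary event,

$$\frac{\sum_{\ell\le N}q_\ell(1-\mathbf 1_{H_\ell})}{\sum_{\ell\le N}q_\ell}\to1\qquad(N\to\infty).$$

By (17) these ratios have expectation at most $4/\sqrt C$. Fatou's lemma therefore bounds the probability of the complementary event by $4/\sqrt C$. Since $C$ is arbitrary, the lemma follows. □

It remains to control Learner's gain and to remove the randomization. We do so by playing against a supermartingale, a standard device (cf. Miyabe and Takemura [10]).

**Lemma 18.** *Let $Z$ be a set of sign sequences of probability zero. Nature can choose the signs one at a time, in response to Learner's moves, so that $\xi\notin Z$ and $G_T\le\varepsilon$ for all $T$.*

**Proof.** Put $U_T=\exp\bigl(G_T-2\sum_{t\le T}d_t^2\bigr)$. At an idle trial Learner gains at most Expert's loss, which is $d_t^2$, so $U_t\le U_{t-1}$. (Recall that $d_t=0$ in the log-loss game.)

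At an active trial, the average of $U_t$ over the two signs is at most $U_{t-1}$. In the log-loss game this holds because $U_{t-1}$ is multiplied by $2\gamma_t^{\mathrm L}$ or by $2(1-\gamma_t^{\mathrm L})$. In the Brier game write $\gamma_t^{\mathrm L}=\frac12+u$. Learner gains $d_t^2-u^2\pm(d_t+u)$, and

$$e^{d_t^2-u^2}\cosh(d_t+u)\le e^{d_t^2-u^2+(d_t+u)^2/2}\le e^{2d_t^2}.$$

By Ville's theorem [13], there is a non-negative martingale $R$ on finite sign sequences, with initial value $1$, that is unbounded along every sequence in $Z$. Let $R_T$ be its value on the signs used in the first $T$ trials. At each active trial Nature chooses a sign for which $U_T+\frac\varepsilon2R_T$ does not increase. This quantity then never exceeds $1+\varepsilon/2$. Hence $\xi\notin Z$, and

$$G_T\le\ln(1+\varepsilon/2)+2\sum_td_t^2\le\varepsilon.\qquad\square$$

Taking for $Z$ the exceptional set of Lemma 17 completes the proofs of Theorems 8 and 9.

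### 6.5. Proof of Theorems 2, 3 and 5

For Theorems 2 and 3 take $b=0$. For Theorem 5 take

$$b(t)=\Bigl(1+\frac{\ln t}{2\alpha}\Bigr)^{-\alpha}.$$

This function satisfies Definition 6 and makes (4) equivalent to (2).

For $\kappa>0$ let $\psi^2(t)=2\kappa\ln\ln t$ wherever this expression is at least $1$, and let $\psi(t)=1$ elsewhere. For large arguments,

$$\tfrac12\psi(T)\sqrt T=\sqrt{\kappa/2}\,\sqrt{T\ln\ln T},\qquad g(t)=\frac{\sqrt{2\kappa\ln\ln t}}{(\ln t)^\kappa}.$$

The integral $\int g^2\,dt/t$ converges exactly when $\kappa>\frac12$. For the non-zero $b$ above, $\int gb\,dt/t$ converges exactly when $\kappa>1-\alpha$. So the relevant test converges exactly when $\kappa>2c^2$, where $c=\frac12$ for Theorems 2 and 3 and $c=c(\alpha)$ for Theorem 5.

Apply Theorem 7, or its log-loss version, to all rational $\kappa>2c^2$ and use Lemma 12. This gives a strategy $\mathscr L$ for Learner that guarantees the required implication with conclusion $\Lambda\le c$.

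For the examples, suppose first that $c>0$, and use the construction of Section 6.4 with $\kappa=2c^2$. By Lemma 17, $\Lambda\ge c$ for almost all $\xi$. If the signs are fair and Learner plays $\mathscr L$, then $U_T$ is a non-negative supermartingale. So Expert is almost surely adequate, and therefore $\Lambda\le c$ almost surely. As $\Lambda$ depends only on $\xi$, we can apply Lemma 18 to the null set $Z=\{\xi:\Lambda\ne c\}$.

If $c=0$, it suffices to take $\gamma_t=\omega_t=1$ for all $t$. □

### 6.6. Proof of Theorems 10 and 11

A computable strategy on binary sequences extends to a computable strategy on sequences from $[0,1]$ by multilinear interpolation. It is therefore enough to define our strategies on binary sequences.

**Proof of Theorem 10.** Suppose $\inf_TS_T>-\infty$ and $\Lambda>\frac12$. Choose rationals $\frac12<\kappa'<\kappa<2\Lambda^2$. Take $\psi$ as in Section 6.5, $b=0$, and $p_k=k^{-\kappa'}$. Then (4), (5) and (8) hold.

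Stopping times satisfying (7) can be computed from the binary outcomes: stop when a rational approximation to $S_t$, accurate to within $\frac12$, exceeds $\frac34r_k(t)$. With these stopping times the strategy of Lemma 14 is computable. So is the strategy of Lemma 15 for each $N$, since the Aggregating Algorithm's prediction is computable from $\gamma_T$ and $\nu_T$.

By Section 6.2, one of these strategies has unbounded gain on the given sequence. Its loss is at least $\mathscr K$ minus a constant, so the sequence is not Brier random. □

**Proof of Theorem 11.** Use the construction that proves Theorem 3, with $\varepsilon=1$. Here $g_k$ is of order $\sqrt{(\ln k)/k}$, so (14) holds when $a_k$ is a sufficiently small positive rational multiple of

$$\frac1{\lceil\sqrt{k+2}\,\rceil\,\lceil\log_2(k+2)\rceil}.$$

With this choice $d_t$ and $D(t)$ are rational, and Expert's prediction is a computable function of the past outcomes.

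Let Learner choose at each trial a prediction witnessing (6) for $L=\mathscr K$. His total loss never exceeds $\mathscr K(\omega_1\ldots\omega_T)$. Nature's strategy works against every Learner, computable or not. It therefore produces a binary sequence with the required behaviour of $S_T$ on which

$$\sum_{t=1}^T(\omega_t-\gamma_t)^2-\mathscr K(\omega_1\ldots\omega_T)\le G_T\le1$$

for all $T$. □

## 7. Further research

In the Brier game with several classes the cumulative error is a vector, and the natural analogue of one-sidedness is confinement to a convex cone. It would be interesting to find the possible limit sets of $S_T/\sqrt{T\ln\ln T}$ under such a constraint.

Our bounds are expressed in terms of the number of trials, although the idle trials of Section 6.4 contribute only a finite amount to Expert's loss. We do not know the exact one-sided test when the boundary may also depend on her cumulative loss.
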